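\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[text={5.6in,8.4in},centering]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\St}{\mathrm{St}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fp}{\mathfrak p}
\newcommand{\fa}{\mathfrak a}
\newcommand{\IR}{\mathbb R}
\newcommand{\IC}{\mathbb C}
\newcommand{\IH}{\mathbb H}
\newcommand{\IZ}{\mathbb Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\cZ}{\mathcal Z}

\begin{document}

\title[Variational lifts of quasi-geodesics]{Dimension bounds for variational lifts of quasi-geodesics on Stiefel manifolds}
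\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 49N45, 53C22; Secondary 53C17, 53C30.}
\keywords{Quasi-geodesic curves, Stiefel manifolds, sub-Riemannian geodesics, inverse problem of the calculus of variations, Jacobi fields.}

\begin{abstract}
This paper bounds the number of extra dimensions needed to obtain the quasi-geodesics of a real, complex or quaternionic Stiefel manifold $\St^n_k(V)$ as projections of the extremals of a Hamiltonian system. Let $f\geq1$ be the dimension of $\mathrm O(k)$, $\mathrm U(k)$ or $\mathrm{Sp}(k)$, respectively. For $n\geq 2k$, and under a positivity condition of Legendre type, at least $\lceil f/2\rceil$ extra dimensions are needed, even locally. At least $f$ are needed if the extremal is to start from a prescribed point of the fiber. The first bound is attained by a time-periodic Lagrangian and the second by a Riemannian metric. All quasi-geodesics are also projections of the geodesics of a Riemannian metric on $\St^n_k(V)\times S^{\lfloor f/2\rfloor+1}$. For all $k<n$, with or without positivity, we determine the least number of extra dimensions within a factor of three.
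\end{abstract}

\maketitle

\section{Introduction}

This paper is concerned with the size of the variational problems that can produce the quasi-geodesics of a Stiefel manifold $\St^n_k(V)$, where $V=\IR^n$, $\IC^n$ or $\IH^n$ and $k<n$. These curves are used for interpolation because they can be computed in closed form from their endpoints \cite{KL,BZ}. Jurdjevic, Markina and Silva Leite \cite{JMS} proved that they are projections of sub-Riemannian geodesics on $G_n\times G_k$, where $G_n$ is the orthogonal, unitary or compact symplectic group. The dimension of $G_n\times G_k$ exceeds that of the Stiefel manifold by $\dim G_k+\dim G_{n-k}$. We ask how far this excess can be lowered when the group is replaced by an arbitrary manifold $N$, and the sub-Riemannian structure by a Hamiltonian on $T^*N$.

The first part of the paper gives lower bounds for the excess $r=\dim N-\dim\St^n_k(V)$. Suppose that $n\geq2k$ and that the Hamiltonian satisfies a positivity condition of Legendre type. This condition holds for all Riemannian and Finsler metrics, and for the structure in \cite{JMS}. We show in Theorem~\ref{th:lower} that
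\begin{equation}\label{eq:intro1}
r\geq\tfrac12\dim G_k .
\end{equation}
In \cite{JMS} a quasi-geodesic can be lifted from any point of the fiber over its initial point. If this property is also required, the bound becomes
\begin{equation}\label{eq:intro2}
r\geq\dim G_k .
\end{equation}
No symmetry, compactness or analyticity is assumed. It is enough that short arcs of quasi-geodesics be lifted for a set of initial data that is not null, and changes of parameter may be allowed.

The second part shows that both bounds are sharp. Bound \eqref{eq:intro2} is attained by the quotient $(G_n\times G_k)/G_{n-k}$. In this sense the construction of \cite{JMS} is optimal once $G_{n-k}$ is divided out. If the initial point in the fiber is left free, the excess can be halved again. A time-periodic Lagrangian attains the least integer allowed by \eqref{eq:intro1}, and a Riemannian metric on a compact manifold attains $\lfloor\frac12\dim G_k\rfloor+1$, see Theorem~\ref{th:upper}. For Riemannian metrics and $n\geq 2k$, the least excess is therefore known exactly when $\dim G_k$ is odd. A gap of one remains when it is even.

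We end with the range $k<n<2k$. There we show that the least excess lies between $d/3$ and $d$, where $d=\dim G_k-\dim G_{2k-n}$. The lower bound needs no positivity, and it holds for $n\geq2k$ as well, with $d=\dim G_k$. It implies that, whenever $k<n$ and $\dim G_k>0$, the parametrized quasi-geodesics are not the extremals of any regular Lagrangian on the Stiefel manifold itself.

Apart from \cite{JMS}, the closest work is the Lagrangian treatment by H\"uper, Markina and Silva Leite \cite{HMS}, based on a one-parameter family of metrics. Quasi-geodesics are limits of the geodesics of these metrics as the metric degenerates, as one sees from \cite[Theorem 2.1]{MAM}. Whether $r=0$ is possible for a given system of curves is the classical inverse problem of the calculus of variations \cite{Do}, and generic path structures are not variational \cite{KM}. Our starting point is the known formulation of that problem in terms of an invariant two-form with Lagrangian vertical spaces \cite{Cr}. Making a system variational by adding variables is an old idea. Bateman's method \cite{Ba} doubles their number, and our constructions use a variant of his term linear in the momenta. We know of no earlier lower bound for the excess in the case of quasi-geodesics.

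\section{Hamiltonian lifts of quasi-geodesic curves}

\subsection{Notations and background material}

Manifolds are second countable, maps are $C^\infty$, and a null set is a set of Lebesgue measure zero. We refer to \cite{AS} for the Hamiltonian formalism and to \cite{Hl} for symmetric spaces.

Let $G_n$ be $\mathrm O(n)$, $\mathrm U(n)$ or $\mathrm{Sp}(n)$, according as $V$ is $\IR^n$, $\IC^n$ or $\IH^n$, and let $\fg_n$ be its Lie algebra. The group $G_0$ is trivial. We fix $1\leq k<n$ and regard $M=\St^n_k(V)$ as the set of $n\times k$ matrices $X$ with $X^*X=I_k$. The matrix $I_{nk}\in M$ consists of the first $k$ columns of $I_n$. We put
\[
m=\dim M,\quad f=\dim G_k,\quad \ell=\min(k,n-k),\quad d=f-\dim G_{k-\ell}.
\]
Thus $f$ equals $k(k-1)/2$, $k^2$ or $k(2k+1)$, and $d=f$ when $n\geq2k$.

A tangent vector at $X$ has the form $v=XA+D$ with $A\in\fg_k$ and $X^*D=0$. The canonical metric is $\|v\|^2=\frac12\Tr A^*A+\Tr D^*D$. The \emph{quasi-geodesic} with initial velocity $v$ is
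\begin{equation}\label{eq:qg}
\gamma_v(t)=Z(t)e^{tA},\qquad Z(t)=e^{t(DX^*-XD^*)}X .
\end{equation}
In the complex case we use $\mathrm U(k)$ rather than $\mathrm{SU}(k)$, so that there is a quasi-geodesic in every direction. The curve $Z(t)$ is a geodesic of the canonical metric \cite[Section 3.3.1]{JMS}, orthogonal to the orbits of the isometric right action of $G_k$. The curve $\gamma_v$ has constant speed.

Write $\fg_n=\fg_k\oplus\fg_{n-k}\oplus\fp$, where the first two summands are the diagonal blocks and $\fp$ consists of the matrices $\left(\begin{smallmatrix}0&-B^*\\B&0\end{smallmatrix}\right)$. The quasi-geodesics are exactly the curves
\begin{equation}\label{eq:qg2}
\gamma(t)=g\,e^{t\Psi}I_{nk}e^{tA}h,\qquad g\in G_n,\quad h\in G_k,\quad \Psi\in\fp,\quad A\in\fg_k .
\end{equation}
For $\theta\in\IR^\ell$, let $\Xi_\theta\in\fp$ be the matrix whose block $B$ has diagonal entries $\theta_1,\dots,\theta_\ell$ and zeros elsewhere. These matrices form a maximal abelian subspace $\fa$ of $\fp$. By the singular value decomposition, every $\gamma_v$ has the form \eqref{eq:qg2} with $\Psi=\Xi_\sigma$, where $\sigma_1\geq\dots\geq\sigma_\ell$ are the $\ell$ largest singular values of $D$. The matrices $A$ in \eqref{eq:qg} and \eqref{eq:qg2} are then conjugate.

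A \emph{Jacobi field} along $\gamma=\gamma_v$ is the variation field of a one-parameter family of quasi-geodesics. These fields form a vector space $\cJ$ of dimension $2m$, which is identified with $T_v(TM)$ through the initial data. We put
\[
\cV_t=\{J\in\cJ:\ J(t)=0\}.
\]
For $J\in\cV_t$, the derivative $\dot J(t)\in T_{\gamma(t)}M$ does not depend on the frame in which it is computed.

\subsection{Lifts and their excess}

Let $\pi\colon N\to M$ be a submersion, not necessarily onto, and let $H$ be a function on an open subset of $\IR\times T^*N$. For a covector $\lambda$ with base point $q(\lambda)\in N$, let $\phi_t(\lambda)$ be the trajectory of the Hamiltonian $H$ with $\phi_0(\lambda)=\lambda$. We denote its projection to $M$ by $x(t,\lambda)$, and put $v(\lambda)=\dot x(0,\lambda)$. Let
\begin{equation}\label{eq:Sigma}
\Sigma_\varepsilon=\{\lambda:\ x(t,\lambda)=\gamma_{v(\lambda)}(t)\ \text{ for }0\leq t\leq\varepsilon\},\qquad \Sigma=\bigcup_{\varepsilon>0}\Sigma_\varepsilon .
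\end{equation}

\begin{definition}\label{def:lift}
The triple $(N,\pi,H)$ is a \emph{lift} of the quasi-geodesics if $v(\Sigma)$ is not a null subset of $TM$. Its \emph{excess} is $r=\dim N-m$. A lift is called
\begin{itemize}
\item \emph{global} if every quasi-geodesic is equal to some $x(t,\lambda)$ for all $t\in\IR$;
\item \emph{full} if $\{(q(\lambda),v(\lambda)):\lambda\in\Sigma\}$ is not a null subset of $\pi^*TM$;
\item \emph{positive} if the Hessian of $H$ in the momenta satisfies
\begin{equation}\label{eq:Legendre}
H_{pp}(\pi^*\xi,\pi^*\xi)>0\quad\text{for all } \xi\in T^*M,\ \xi\neq0 .
\end{equation}
\end{itemize}
\end{definition}

Condition \eqref{eq:Legendre} holds for Riemannian and Finsler metrics, and for every Lagrangian whose Hessian in the velocities is positive definite. For a sub-Riemannian structure it says that $\pi_*$ maps the distribution onto $TM$. The definition covers the normal geodesics of such a structure, but not the strictly abnormal ones.

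By \cite[Proposition 6]{JMS}, the quasi-geodesic distribution on $G_n\times G_k$ defines a global, full and positive lift of excess $f+\dim G_{n-k}$. The geodesics used there descend to $(G_n\times G_k)/G_{n-k}=M\times G_k$, where the projection is $\pi(Z,S)=ZS^*$. They become the curves $(Z(t)S,e^{-tA}S)$, with $Z(t)$ as in \eqref{eq:qg} and $S\in G_k$ arbitrary. These are geodesics for the product of the canonical metric and a bi-invariant metric. Hence this quotient is a global, full and positive lift of excess $f$.

\subsection{The linearization of a lift}

Nothing is assumed about the regularity of $\Sigma$, so we need a substitute for its tangent space. Let $S$ be a subset of a manifold $P$ and let $\lambda\in S$. We define $T_\lambda S$ as the intersection of the spaces $\ker d_\lambda u$, taken over all functions $u$ that are defined on a neighborhood $U$ of $\lambda$ and vanish on $S\cap U$.

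\begin{lemma}\label{lem:Sard}
Let $\Phi\colon P\to W$ be a map of manifolds. Let $S_0$ be the set of $\lambda\in S$ at which $\Phi_*(T_\lambda S)\neq T_{\Phi(\lambda)}W$. Then $\Phi(S_0)$ is null.
\end{lemma}

\begin{proof}
Let $S^j$ be the set of points of $S$ where $\dim T_\lambda S=j$. At $\lambda\in S^j$ there are $\dim P-j$ functions $u$ as above with independent differentials. In a small neighborhood $U$ of $\lambda$, their common zeros form a $j$-dimensional submanifold $P'\supset S\cap U$. At each $\lambda'\in S^j\cap U$ we have $T_{\lambda'}S\subset T_{\lambda'}P'$, and the dimensions are equal. Hence $S_0\cap S^j\cap U$ consists of critical points of $\Phi|_{P'}$, and its image is null by Sard's theorem. Countably many such neighborhoods cover $S^j$.
\end{proof}

\begin{proposition}\label{prop:linear}
Consider a lift of excess $r$ and a null set $E\subset TM$. There exist $v\notin E$, $\varepsilon>0$, a vector space $\cT$ of dimension $2m+e$ with a skew-symmetric form $\omega$, and a linear map $\eta\mapsto J_\eta$ of $\cT$ onto the Jacobi fields along $\gamma_v$, with the following property.

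For each $t\in(0,\varepsilon)$ there are a subspace $\cK_t\subset\cT$ with
\begin{equation}\label{eq:dimK}
\dim\cK_t\geq m-2r+e
\end{equation}
and an injective linear map $\eta\mapsto\xi_\eta$ from $\cK_t$ to $T^*_{\gamma_v(t)}M$ such that
\begin{equation}\label{eq:K}
J_\eta(t)=0,\qquad \omega(\eta,\zeta)=\xi_\eta(J_\zeta(t))\qquad(\eta\in\cK_t,\ \zeta\in\cT).
\end{equation}
If the lift is positive, then $\xi_\eta(\dot J_\eta(t))>0$ for all nonzero $\eta\in\cK_t$. If the lift is full, these data can be chosen with $e\geq r$.
\end{proposition}

\begin{proof}
Let $\Phi$ be the map $\lambda\mapsto v(\lambda)\in TM$. For a full lift, take instead $\lambda\mapsto(q(\lambda),v(\lambda))\in\pi^*TM$, and note that the preimage of $E$ in $\pi^*TM$ is null. Since $\Sigma$ is the union of the sets $\Sigma_{1/j}$, some $\Phi(\Sigma_\varepsilon)$ is not null. Lemma~\ref{lem:Sard} gives $\lambda\in\Sigma_\varepsilon$ such that $v=v(\lambda)\notin E$ and $\Phi_*$ is surjective on $\cT=T_\lambda\Sigma_\varepsilon$. Thus $\dim\cT=2m+e$ with $e\geq0$, and $e\geq r$ in the full case.

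Let $J_\eta$ be the Jacobi field with initial data $v_*\eta$. The map $\eta\mapsto J_\eta$ takes $\cT$ onto $\cJ$. Let $\omega$ be the restriction of the symplectic form $\sum dp_i\wedge dq_i$.

For $\eta\in T_\lambda(T^*N)$, put $Y_\eta(t)=d_\lambda x(t,\cdot)\eta$. If $0\leq t\leq\varepsilon$, the matrix function $x(t,\cdot)-\gamma_{v(\cdot)}(t)$ is defined near $\lambda$ and vanishes on $\Sigma_\varepsilon$. Therefore
\begin{equation}\label{eq:YJ}
Y_\eta(t)=J_\eta(t)\qquad(\eta\in\cT,\ 0\leq t\leq\varepsilon).
\end{equation}

Fix $t\in(0,\varepsilon)$. For $\xi\in T^*_{x(t,\lambda)}M$, let $\eta(\xi)\in T_\lambda(T^*N)$ be the vector that $(\phi_t)_*$ carries to $(\delta q,\delta p)=(0,\pi^*\xi)$. The map $\phi_t$ is symplectic, and the linearized Hamiltonian system contains the equation $\delta\dot q=H_{pq}\delta q+H_{pp}\delta p$. Hence, for $\eta=\eta(\xi)$ and every $\zeta$,
\begin{equation}\label{eq:Y}
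Y_\eta(t)=0,\quad \omega(\eta,\zeta)=\xi(Y_\zeta(t)),\quad \xi(\dot Y_\eta(t))=H_{pp}(\pi^*\xi,\pi^*\xi).
\end{equation}
The vectors $\eta(\xi)$ form an $m$-dimensional space, because $\pi^*$ is injective. Let $\cK_t$ be its intersection with $\cT$, and put $\xi_{\eta(\xi)}=\xi$. Since $\cT$ has codimension $2r-e$, we obtain \eqref{eq:dimK}. The other assertions follow from \eqref{eq:YJ} and \eqref{eq:Y}.
\end{proof}

For a subspace $\mathcal W\subset\cJ$, we will write $\widehat{\mathcal W}$ for its preimage in $\cT$. It has dimension $\dim\mathcal W+e$. We will also need an elementary fact about skew-symmetric forms, in which $\perp$ denotes orthogonality relative to $\omega$.

\begin{lemma}\label{lem:skew}
Let $W_1,\dots,W_j$, $j\geq2$, be subspaces of $\cT$ on each of which $\omega$ has rank at most $\rho$. If a subspace $F$ is contained in all of them, then
\[
\dim\big(F\cap(W_1+\dots+W_j)^\perp\big)\geq\dim F-\tfrac12 j\rho .
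\]
\end{lemma}

\begin{proof}
Write $F=F_0\oplus F_1$ with $F_0=F\cap F^\perp$. The form is nondegenerate on $F_1$. Put $\rho_1=\dim F_1$ and $W_i'=W_i\cap F_1^\perp$. Then $W_i=F_1\oplus W_i'$, and $\omega$ has rank at most $\rho-\rho_1$ on $W_i'$. The space $F_0$ lies in $W_i'$, and its image in the quotient of $W_i'$ by its radical is isotropic. This image has dimension at most $(\rho-\rho_1)/2$, so $F_0\cap W_i^\perp$ has at most that codimension in $F_0$. The intersection of these $j$ spaces has codimension at most $\rho_1+j(\rho-\rho_1)/2\leq j\rho/2$ in $F$.
\end{proof}

\section{Lower bounds on the Stiefel manifolds $\St^n_k(V)$}

\subsection{Jacobi fields of a quasi-geodesic}

For $v=XA+D$, let $\Gamma_A$ be the additive group generated by the real numbers $\beta$ such that $i\beta$ is an eigenvalue of $\ad A$ on the complexification of $\fg_k$. We call $v$ \emph{nonresonant} if the singular values $\sigma$ of $D$ satisfy
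\begin{equation}\label{eq:nonres}
\nu\cdot\sigma\notin\Gamma_A\qquad\text{for all }\nu\in\IZ^\ell\setminus\{0\}.
\end{equation}
The resonant vectors form a countable union of closed sets. This union is null by Fubini's theorem. Indeed, for fixed $X$ and $A$ the group $\Gamma_A$ is countable, and the map $D\mapsto\sigma$ is a submersion outside a null set.

In this section $v$ is nonresonant, and $\gamma=\gamma_v$ is written as in \eqref{eq:qg2} with $\Psi=\Xi_\sigma$.

The root decomposition of the Grassmann manifold \cite[Chapter VII]{Hl} provides a basis $\{P_a\}$ of the orthogonal complement of $\fa$ in $\fp$, elements $Q_a\in\fg_k\oplus\fg_{n-k}$, and nonzero vectors $\nu_a\in\IR^\ell$ such that
\begin{equation}\label{eq:roots}
[\Xi_\theta,P_a]=(\nu_a\cdot\theta)Q_a,\qquad[\Xi_\theta,Q_a]=-(\nu_a\cdot\theta)P_a .
\end{equation}
Since $\exp\Xi_\theta=I_n$ for $\theta\in2\pi\IZ^\ell$, we have $\nu_a\in\IZ^\ell$. Let $C_a$ be the $\fg_k$-component of $Q_a$, and let $\mathbf 1=(1,\dots,1)\in\IR^\ell$.

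\begin{lemma}\label{lem:span}
The elements $C_a$ span a subspace of $\fg_k$ of dimension $d$. If $n\geq2k$, then those with $\nu_a\cdot\mathbf 1=\pm2$ already span $\fg_k$.
\end{lemma}

\begin{proof}
All $\sigma_i$ and all $\nu_a\cdot\sigma$ are nonzero by \eqref{eq:nonres}. Hence the $Q_a$ span $[\Xi_\sigma,\fp]$. If $B$ and $B'$ are the lower left blocks of $\Xi_\sigma$ and $P\in\fp$, then the $\fg_k$-component of $[\Xi_\sigma,P]$ is $B'^*B-B^*B'$. Here $B^*B'$ is an arbitrary $k\times k$ matrix whose last $k-\ell$ rows vanish. We obtain exactly the elements of $\fg_k$ whose lower right block of size $k-\ell$ is zero. They form a space of dimension $d$.

Let $n\geq2k$ and $C\in\fg_k$. The block diagonal matrix $Q=\operatorname{diag}(C,-C,0)$ anticommutes with $\Xi_{\mathbf 1}$, and $\Xi_{\mathbf 1}^2Q=-Q$. Therefore $[\Xi_{\mathbf 1},[\Xi_{\mathbf 1},Q]]=-4Q$. In particular $Q\in[\Xi_{\mathbf 1},\fp]$, so $Q$ is a combination of the $Q_a$. Each $Q_a$ is an eigenvector of $(\ad\Xi_{\mathbf 1})^2$ with eigenvalue $-(\nu_a\cdot\mathbf 1)^2$. Hence only those with $\nu_a\cdot\mathbf 1=\pm2$ are needed. It remains to take $\fg_k$-components.
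\end{proof}

We identify $\fg_k\oplus\fp$ with $T_{\gamma(s)}M$ by the map $U\mapsto g\,e^{s\Psi}UI_{nk}e^{sA}h$. Jacobi fields then become functions of $s$ with values in $\fg_k\oplus\fp$, and $\dot\gamma$ becomes the constant $A+\Psi$. Varying the data in \eqref{eq:qg2} gives three kinds of fields.

First, let $C\in\fg_k$. Replacing $(A,h)$ by $(e^{\epsilon C}Ae^{-\epsilon C},e^{\epsilon C}h)$ gives the constant field $C$. Replacing $A$ by $A+\epsilon C$ gives the field
\[
W_C(s)=\int_0^se^{uA}Ce^{-uA}\,du .
\]

Second, let $\Xi\in\fa$. Replacing $g$ by $ge^{\epsilon\Xi}$ gives the constant field $\Xi$, and replacing $\Psi$ by $\Psi+\epsilon\Xi$ gives $s\,\Xi$.

Third, replace $g$ by $ge^{\epsilon U}$ with $U=\cos\alpha\,Q_a-\sin\alpha\,P_a$. The resulting field is the component of $e^{-s\Psi}Ue^{s\Psi}$ in $\fg_k\oplus\fp$. By \eqref{eq:roots} it equals
\[
U_a^\alpha(s)=\cos(s\,\nu_a\cdot\sigma-\alpha)\,C_a+\sin(s\,\nu_a\cdot\sigma-\alpha)\,P_a .
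\]
Subtracting the constant field $C_a$, we obtain the Jacobi field
\begin{equation}\label{eq:L}
L_a(\alpha)=U_a^\alpha-C_a=\cos\alpha\;U_a^0+\sin\alpha\;U_a^{\pi/2}-C_a .
\end{equation}

For $t\in\IR$ and $\theta\in\IR^\ell$, we define the following subspaces of $\cJ$:
\begin{gather*}
\cF_t=\{W_C-W_C(t):\ C\in\fg_k\},\qquad \cA_t=\{(s-t)\Xi:\ \Xi\in\fa\},\\
\cV_{t,\theta}=\cF_t+\cA_t+\Span\{L_a(\nu_a\cdot\theta)\}_a .
\end{gather*}
The values at $t$ of the fields $C$, $\Xi$ and $U_a^\alpha$ span $\fg_k\oplus\fp$, so $\dim\cV_t=m$. When $\theta=t\sigma$, the generators of $\cV_{t,\theta}$ vanish at $s=t$. Their derivatives at that point are $e^{tA}Ce^{-tA}$, $\Xi$ and $(\nu_a\cdot\sigma)P_a$, and these also span $\fg_k\oplus\fp$. Consequently
\begin{equation}\label{eq:Vt}
\cV_t=\cV_{t,t\sigma},\qquad\dim\cF_t=f,\qquad\dim(\cF_t+\cA_t)=f+\ell .
\end{equation}

\subsection{Independence of the phases}

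A lift controls only the spaces $\cV_t$ with $t$ in a short interval. The next lemma shows that, as far as ranks are concerned, the phase $\theta$ of the motion in the Grassmann manifold can be changed at will while $t$ stays fixed.

\begin{lemma}\label{lem:phase}
Let $\cT$ and $\omega$ be as in Proposition~\ref{prop:linear}, with $v$ nonresonant, and let $\cJ_0\subset\cJ$ be a fixed subspace. For every $t$ outside a discrete subset of $\IR$ and every $\theta\in\IR^\ell$, the rank of $\omega$ on $\widehat\cV_{t,\theta}+\widehat\cJ_0$ does not exceed its rank on $\widehat\cV_t+\widehat\cJ_0$.
\end{lemma}

\begin{proof}
Choose a linear section $\cJ\to\cT$ and bases of $\fg_k$, $\fa$ and $\widehat\cJ_0$. The generators of $\cV_{t,\theta}$ then give a finite spanning set of $\widehat\cV_{t,\theta}+\widehat\cJ_0$. The coordinates of its members in a fixed basis of $\cT$ are finite sums
\begin{equation}\label{eq:sum}
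\sum c_{j,\beta,\nu}\;t^je^{i\beta t}e^{i\nu\cdot\theta},\qquad j\geq0,\quad\beta\in\Gamma_A,\quad\nu\in\IZ^\ell .
\end{equation}
The minors of the Gram matrix of $\omega$ on this set have the same form. Let $\rho$ be the largest rank of that matrix over all $(t,\theta)$. We may assume $\rho>0$, and we choose a minor of order $\rho$ that is not identically zero.

Substitute $\theta=t\sigma$ in its expansion \eqref{eq:sum}. By \eqref{eq:nonres}, distinct pairs $(\beta,\nu)$ give distinct frequencies $\beta+\nu\cdot\sigma$. No cancellation occurs, so the result is a nonzero analytic function of $t$. Outside its zeros, the rank on $\widehat\cV_t+\widehat\cJ_0$ equals $\rho$, by \eqref{eq:Vt}.
\end{proof}

\subsection{The bounds for the excess}

We can now prove our main result. The idea is that a shift of the phases produces the constant fields $C\in\fg_k$ while leaving $\cF_t$ unchanged.

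\begin{theorem}\label{th:lower}
Consider a lift of the quasi-geodesics of $\St^n_k(V)$, $k<n$, with excess $r$.
\begin{enumerate}
\item[(i)] If $n\geq2k$ and the lift is positive, then $r\geq\frac12\dim G_k$. If it is also full, then $r\geq\dim G_k$.
\item[(ii)] In all cases, $r\geq d/3$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:linear}, taking for $E$ the set of resonant vectors. Fix $t\in(0,\varepsilon)$ outside the discrete set given by Lemma~\ref{lem:phase} for $\cJ_0=0$. Let $\rho$ be the rank of $\omega$ on $\widehat\cV_t$, and let $\cR=\widehat\cV_t\cap\widehat\cV_t^{\perp}$. By \eqref{eq:K},
\begin{equation}\label{eq:R}
\cK_t\subset\cR,\qquad\dim\cR=m+e-\rho .
\end{equation}

(i) Put $\theta=t\sigma+\frac\pi2\mathbf 1$. If $\nu_a\cdot\mathbf 1=\pm2$, then the angles $\nu_a\cdot\theta$ and $\nu_a\cdot t\sigma$ differ by $\pm\pi$. Formula \eqref{eq:L} gives
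\[
L_a(\nu_a\cdot t\sigma)+L_a(\nu_a\cdot\theta)=-2C_a .
\]
By Lemma~\ref{lem:span}, the space $\cV_t+\cV_{t,\theta}$ contains every constant field $C\in\fg_k$. Define
\[
\cZ=\widehat\cF_t\cap(\widehat\cV_t+\widehat\cV_{t,\theta})^\perp\subset\cR .
\]
Lemmas~\ref{lem:phase} and~\ref{lem:skew} give $\dim\cZ\geq f+e-\rho$.

We claim that $\cK_t\cap\cZ=0$. Let $\eta$ belong to this intersection. It is orthogonal to every $\zeta$ for which $J_\zeta$ is a constant field in $\fg_k$. By \eqref{eq:K}, the covector $\xi_\eta$ vanishes on $\fg_k$. On the other hand $J_\eta\in\cF_t$, so $\dot J_\eta(t)\in\fg_k$. Thus $\xi_\eta(\dot J_\eta(t))=0$, and positivity forces $\eta=0$.

Now \eqref{eq:dimK} and \eqref{eq:R} give
\[
(m-2r+e)+(f+e-\rho)\leq m+e-\rho,
\]
that is,
\begin{equation}\label{eq:main}
2r\geq f+e .
\end{equation}
Both assertions follow, since $e\geq0$ always and $e\geq r$ for a full lift.

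(ii) Put $\theta_j=(t+j\delta)\sigma$ for $j=0,1,2$. For small $\delta>0$ and each $a$, the three angles $\nu_a\cdot\theta_j$ are distinct modulo $2\pi$. Three distinct points of a circle are affinely independent. By \eqref{eq:L}, the sum of the spaces $\cV_{t,\theta_j}$ therefore contains $U_a^0$, $U_a^{\pi/2}$ and $C_a$. This time define
\[
\cZ=(\widehat\cF_t+\widehat\cA_t)\cap\big(\widehat\cV_{t,\theta_0}+\widehat\cV_{t,\theta_1}+\widehat\cV_{t,\theta_2}\big)^\perp\subset\cR .
\]
Lemmas~\ref{lem:phase} and~\ref{lem:skew} give $\dim\cZ\geq f+\ell+e-\frac32\rho$.

If $\eta\in\cK_t\cap\cZ$, then by \eqref{eq:K} the covector $\xi_\eta$ vanishes on all $P_a$ and all $C_a$. By Lemma~\ref{lem:span}, these span a subspace of codimension $f+\ell-d$ in $\fg_k\oplus\fp$. Since $\eta\mapsto\xi_\eta$ is injective, $\dim(\cK_t\cap\cZ)\leq f+\ell-d$. Hence
\[
(m-2r+e)+\big(f+\ell+e-\tfrac32\rho\big)-(f+\ell-d)\leq m+e-\rho,
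\]
which says that $d+e\leq2r+\frac12\rho$. Finally, \eqref{eq:dimK} and \eqref{eq:R} imply $\rho\leq2r$. Therefore $d\leq3r$.
\end{proof}

A regular Lagrangian has a local Legendre transform, and $d\geq1$ whenever $f\geq1$. The case $r=0$ of part (ii) gives the following.

\begin{corollary}
Let $k<n$ and $\dim G_k>0$. No regular Lagrangian on a nonempty open subset of $\IR\times T\St^n_k(V)$ has the parametrized quasi-geodesics as its extremals. In particular, they are not the geodesics of any pseudo-Riemannian or Finsler metric on $\St^n_k(V)$.
\end{corollary}

The excluded case $\dim G_k=0$ is that of the real sphere, where the quasi-geodesics are the great circles.

\subsection{Changes of parameter}

The sharp bounds depend only on the paths traced by the quasi-geodesics.

\begin{proposition}
Part {\rm(i)} of Theorem~\ref{th:lower} remains true if the condition in \eqref{eq:Sigma} is replaced by the following one: $v(\lambda)\neq0$ and $x(t,\lambda)=\gamma_{v(\lambda)}(\tau(t))$ on $[0,\varepsilon]$, for some function $\tau$ with $\tau(0)=0$ and $\dot\tau>0$.
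\end{proposition}

\begin{proof}
Quasi-geodesics have constant speed, so
\[
\tau(t)=\|v(\lambda)\|^{-1}\int_0^t\|\dot x(u,\lambda)\|\,du .
\]
The right-hand side is smooth in $\lambda$ near $\Sigma_\varepsilon$. Define $\cT$, $\omega$, $J_\eta$ and $Y_\eta$ as in the proof of Proposition~\ref{prop:linear}, with $v$ nonresonant. Relations \eqref{eq:Y} still hold, and \eqref{eq:YJ} becomes
\[
Y_\eta(t)-J_\eta(\tau(t))\in\IR\,\dot\gamma(\tau(t))\qquad(\eta\in\cT).
\]
Choose $t\in(0,\varepsilon)$ so that $\tau=\tau(t)$ lies outside the discrete set of Lemma~\ref{lem:phase} for $\cJ_0=\IR\dot\gamma$. With $\theta=\tau\sigma+\frac\pi2\mathbf 1$, put
\[
\cV=\cV_\tau+\IR\dot\gamma,\qquad\cV'=\cV_{\tau,\theta}+\IR\dot\gamma,\qquad\cF=\cF_\tau+\IR\dot\gamma+\IR(s-\tau)\dot\gamma .
\]
Since $(s-\tau)\dot\gamma\in\cF_\tau+\cA_\tau$, we have $\cF\subset\cV\cap\cV'$. Also $\dim\cV=m+1$ and $\dim\cF=f+2$.

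Let $\rho$ be the rank of $\omega$ on $\widehat\cV$. Let $\cK$ consist of the vectors $\eta(\xi)\in\cT$ with $\xi(\dot\gamma(\tau))=0$, and let $\cZ=\widehat\cF\cap(\widehat\cV+\widehat{\cV'})^\perp$. Both spaces lie in the radical of $\widehat\cV$, which has dimension $m+1+e-\rho$. As before,
\[
\dim\cK\geq m-1-2r+e,\qquad\dim\cZ\geq f+2+e-\rho .
\]
If $\eta(\xi)\in\cK\cap\cZ$, then $\xi$ vanishes on $\fg_k\oplus\IR\Psi$, while $Y_{\eta(\xi)}$ takes all its values in that space. The last relation in \eqref{eq:Y} and positivity give $\xi=0$. Adding the dimensions, we obtain \eqref{eq:main} again.
\end{proof}

\section{Lifts of small excess}

\subsection{Coupling with an auxiliary system}

A quasi-geodesic is determined by a geodesic $Z(t)$ and a constant $A\in\fg_k$. We will obtain $A$ as a first integral of an auxiliary system. Both the positions and the momenta of that system can serve this purpose, which accounts for the factor $\frac12$ in \eqref{eq:intro1}.

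Let $H_0(\xi)=\frac12\|\xi\|^2$ be the Hamiltonian of the canonical metric. Define $\mu\colon T^*M\to\fg_k^*$ by $\langle\mu(\xi),A\rangle=\xi(XA)$ for $\xi\in T_X^*M$. Let $N_1$ be a manifold, $H_1$ a Hamiltonian on $T^*N_1$, and $\varphi\colon\IR\times T^*N_1\to\fg_k$ a map. Let $\pi$ be the projection of $N=M\times N_1$ onto $M$, and put
\begin{equation}\label{eq:H}
H(t,\xi,\zeta)=H_0(\xi)+\langle\mu(\xi),\varphi(t,\zeta)\rangle+H_1(\zeta).
\end{equation}
Then $H_{pp}(\pi^*\xi,\pi^*\xi)=\|\xi\|^2$, so \eqref{eq:Legendre} holds.

\begin{lemma}\label{lem:couple}
Suppose that $\varphi(t,\zeta(t))$ is equal to a constant $A$ along a trajectory $\zeta(t)$ of $H_1$. Then every quasi-geodesic \eqref{eq:qg} with this $A$ is the projection of a trajectory of $H$ of the form $(\xi(t),\zeta(t))$.
\end{lemma}

\begin{proof}
Let $\xi_0(t)$ be the trajectory of $H_0$ over $Z(t)$. Since $Z(t)$ is orthogonal to the orbits of $G_k$, we have $\mu(\xi_0(t))=0$. The Hamiltonian flow $R_t$ of $\mu_A=\langle\mu,A\rangle$ is the cotangent lift of the isometries $X\mapsto Xe^{tA}$. It preserves both $H_0$ and $\mu^{-1}(0)$. Hence $\xi(t)=R_t\xi_0(t)$ projects onto $Z(t)e^{tA}$ and satisfies
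\[
\mu(\xi)=0,\qquad\dot\xi=\vec H_0(\xi)+\vec\mu_A(\xi).
\]
At the points where $\mu=0$ and $\varphi=A$, the differential of $H$ on $T^*N$ is $dH_0+d\mu_A+dH_1$. Thus $(\xi(t),\zeta(t))$ is a trajectory of $H$.
\end{proof}

\begin{theorem}\label{th:upper}
Let $k<n$ and $f=\dim G_k\geq1$. There are global positive lifts of the quasi-geodesics of $M=\St^n_k(V)$ defined by
\begin{enumerate}
\item[(i)] a time-periodic Lagrangian on $M\times\IR^{\lceil f/2\rceil}$, of degree two in the velocities, with positive definite quadratic part;
\item[(ii)] a Riemannian metric on the product of $M$ with the torus $\mathbb T^f$;
\item[(iii)] a Riemannian metric on $M\times S^{\lfloor f/2\rfloor+1}$.
\end{enumerate}
The lift in {\rm(ii)} is full. In {\rm(ii)} and {\rm(iii)}, the projection is a Riemannian submersion onto the canonical metric.
\end{theorem}

\begin{proof}
We use \eqref{eq:H} and identify $\fg_k$ with $\IR^f$. By Lemma~\ref{lem:couple}, we get a global lift if every $A\in\fg_k$ is the constant value of $\varphi$ on some complete trajectory of $H_1$. This property is preserved when $\varphi$ is multiplied by a nonzero constant.

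(i) Let $r=\lceil f/2\rceil$, $N_1=\IR^r$ and $H_1=\frac12(|z|^2+|p|^2)$. Choose a linear surjection $T\colon\IR^{2r}\to\fg_k$ and put
\[
\varphi(t,z,p)=T(z\cos t-p\sin t,\ z\sin t+p\cos t).
\]
On the trajectory issued from $(z_0,p_0)$, this map equals $T(z_0,p_0)$. The Hamiltonian $H$ has degree two in the momenta $(\xi,p)$, and its quadratic part is positive definite when $T$ is small. Its Legendre transform is the required Lagrangian.

In the other two cases, $N_1$ is a compact Riemannian manifold and $H_1$ is its kinetic energy. The map $\varphi$ is independent of $t$ and linear in the momenta, so its components are given by vector fields on $N_1$. After multiplying $\varphi$ by a small constant, $H$ is a positive definite quadratic form on each cotangent space. It defines a Riemannian metric, and $\pi$ is a Riemannian submersion because $H\circ\pi^*=H_0$.

(ii) Take the flat torus and $\varphi(z,p)=p$. Each value of $\varphi$ occurs over every point $z$, so the lift is full.

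(iii) Let $r=\lfloor f/2\rfloor+1$, so that $2r-1\geq f$. If $r=1$, then $f=1$ and (ii) applies. Let $r\geq2$. In the unit sphere of $\IR^{r+1}$, with coordinates $z_0,\dots,z_r$, consider the tube
\[
U=\{z:\ z_0^2+z_1^2>\tfrac12\}\cong S^1\times\IR^{r-1}.
\]
Let $u$ and $u'$ be vectors in $\Span(e_2,\dots,e_r)$ whose coordinates have modulus at most $\delta$. For a small fixed $\delta>0$, the great circles in all the planes $\Span(e_0+u,e_1+u')$ lie in one compact set $U_0\subset U$.

The angular momenta $p_{ij}=z_ip_j-z_jp_i$ are constant along geodesics. Given $c\in\IR$, we can traverse the above circle with the speed and direction for which $z\wedge\dot z=c\,(e_0+u)\wedge(e_1+u')$. Then
\[
p_{01}=c,\qquad p_{0j}=cu_j',\qquad p_{1j}=-cu_j\qquad(2\leq j\leq r).
\]
Let $\psi\colon T^*U\to\IR^f$ consist of the first $f$ of the $2r-1$ functions
\[
p_{01},\quad p_{02}/\delta,\ \dots,\ p_{0r}/\delta,\quad p_{12}/\delta,\ \dots,\ p_{1r}/\delta .
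\]
Every vector of $\IR^f$ whose first coordinate has the largest modulus is the value of $\psi$ along a geodesic contained in $U_0$. Let $\psi_i$ be $\psi$ with its first and $i$th components interchanged. Every vector of $\IR^f$ is then the value of some $\psi_i$ along such a geodesic.

Since $S^1\times\IR^{r-1}$ embeds as an open subset of $\IR^r$, we can embed $f$ disjoint copies of $U$ in $N_1=S^r$. On the $i$th copy we take the round metric of $U$ and the map $\psi_i$. Using cut-off functions, we obtain a Riemannian metric on $N_1$ and a fiberwise linear map $\varphi$ that agree with these data near each copy of $U_0$. The geodesics constructed above remain geodesics, so $\varphi$ has the required property.
\end{proof}

Theorems~\ref{th:lower} and~\ref{th:upper} together give the following.

\begin{corollary}
Let $n\geq2k$ and $f=\dim G_k\geq1$. The least excess of a positive lift is $\lceil f/2\rceil$, and the least excess of a full positive lift is $f$. The least excess of a lift defined by a Riemannian metric is $(f+1)/2$ if $f$ is odd, and is $f/2$ or $f/2+1$ if $f$ is even. The same statements hold for global lifts.
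\end{corollary}

For example, let $V=\IR^n$, $k=3$ and $n\geq6$. The lift in \cite{JMS} has excess $3+\frac12(n-3)(n-4)$. A Riemannian metric on $\St^n_3(\IR^n)\times S^2$ already produces all the quasi-geodesics, and no Riemannian or Finsler manifold of smaller dimension does.

\subsection{The range $k<n<2k$}

Here $d$ can be much smaller than $f$. For instance, $d=k-1$ when $V=\IR^{k+1}$. A different construction shows that $d$ gives the correct order of the excess.

We recall the description of geodesics on a principal bundle by Wong's equations \cite[Chapter 12]{Mt}. Let a principal bundle over a Riemannian manifold have a connection form $\vartheta$ with curvature $\Omega$. Give the total space the sum of the metric of the base and $\langle\vartheta,\vartheta\rangle$, for an invariant inner product on the Lie algebra. A curve $q(t)$ is a geodesic if and only if $\vartheta(\dot q)$ is constant and the covariant acceleration of its projection is dual, up to a sign convention, to the covector $\langle\vartheta(\dot q),\Omega(\dot q,\cdot)\rangle$.

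\begin{proposition}
If $k<n<2k$, there is a global lift of excess $d=\dim G_k-\dim G_{2k-n}$ defined by a Riemannian metric on a compact manifold. Consequently, for all $k<n$, the least excess of a lift and the least excess of a positive lift both lie between $d/3$ and $d$.
\end{proposition}

\begin{proof}
Embed $K=G_{k-\ell}$ as the lower right block of $G_k$. Let $N$ be the quotient of $M\times G_k$ by the relation $(Z,S)\sim(Z\kappa,\kappa^{-1}S)$, $\kappa\in K$. The map $\pi[Z,S]=ZS$ is a submersion onto $M$, and $\dim N=m+d$.

The manifold $N$ is the principal $G_k$-bundle over $M/K$ obtained by extending the structure group of $M\to M/K$. We give $M/K$ the quotient of the canonical metric. Let $Z_2$ denote the last $k-\ell$ columns of $Z$. The form $Z_2^*\,dZ_2$ is a connection form on $M\to M/K$, and it induces a connection $\vartheta$ on $N$. We give $N$ the metric described above. On $M$, the connection form and its curvature are pulled back by the map $Z\mapsto Z_2$. Hence both vanish on contraction with any vector for which $\dot Z_2=0$.

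Every quasi-geodesic has the form $Z(t)e^{tA}h$ with $Z(t)=g\,e^{t\Xi_\sigma}I_{nk}$. It is the projection of $q(t)=[Z(t),e^{tA}h]$. The matrix $Z_2(t)$ is constant. Therefore $\vartheta(\dot q)=h^{-1}Ah$ is constant and $\Omega(\dot q,\cdot)=0$. The curve $Z(t)$ is a geodesic orthogonal to the orbits of $K$, so its image in $M/K$ is a geodesic. By Wong's equations, $q(t)$ is a geodesic of $N$.

For $n\geq2k$, the lift on $M\times G_k$ described after Definition~\ref{def:lift} has excess $f=d$. The last assertion now follows from part (ii) of Theorem~\ref{th:lower}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AS}
A.~Agrachev, Y.~Sachkov,
{\it Control theory from the geometric viewpoint},
Encyclopaedia of Mathematical Sciences {\bf 87}, Springer-Verlag, Berlin, 2004.

\bibitem{Ba}
H.~Bateman,
{\it On dissipative systems and related variational principles},
Phys. Rev. {\bf 38} (1931), 815--819.

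\bibitem{BZ}
T.~Bendokat, R.~Zimmermann,
{\it Efficient quasi-geodesics on the Stiefel manifold},
arXiv:2105.07017 (2021).

\bibitem{Cr}
M.~Crampin,
{\it On the differential geometry of the Euler--Lagrange equations, and the inverse problem of Lagrangian dynamics},
J. Phys. A {\bf 14} (1981), 2567--2575.

\bibitem{Do}
J.~Douglas,
{\it Solution of the inverse problem of the calculus of variations},
Trans. Amer. Math. Soc. {\bf 50} (1941), 71--128.

\bibitem{Hl}
S.~Helgason,
{\it Differential geometry, Lie groups, and symmetric spaces},
Academic Press, New York, 1978.

\bibitem{HMS}
K.~H\"uper, I.~Markina, F.~Silva Leite,
{\it A Lagrangian approach to extremal curves on Stiefel manifolds},
J. Geom. Mech. {\bf 13} (2021), 55--72.

\bibitem{JMS}
V.~Jurdjevic, I.~Markina, F.~Silva Leite,
{\it Extremal curves on Stiefel and Grassmann manifolds},
J. Geom. Anal. {\bf 30} (2020), 3948--3978. Numbering as in arXiv:1809.07013.

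\bibitem{KL}
K.~A.~Krakowski, L.~Machado, F.~Silva Leite, J.~Batista,
{\it A modified Casteljau algorithm to solve interpolation problems on Stiefel manifolds},
J. Comput. Appl. Math. {\bf 311} (2017), 84--99.

\bibitem{KM}
B.~S.~Kruglikov, V.~S.~Matveev,
{\it Almost every path structure is not variational},
arXiv:2203.15029 (2022).

\bibitem{MAM}
S.~Mataigne, P.-A.~Absil, N.~Miolane,
{\it Bounds on the geodesic distances on the Stiefel manifold for a family of Riemannian metrics},
arXiv:2408.07072 (2024).

\bibitem{Mt}
R.~Montgomery,
{\it A tour of subriemannian geometries, their geodesics and applications},
Amer. Math. Soc., Providence, RI, 2002.

\end{thebibliography}

\end{document}
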